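# Convergence and Cycles in 2×2 Games Played by Heterogeneous Populations: An Exact Criterion for Large Samples

Claude

*Autonomous unpublished manuscript*

Two populations of best responders, conformists, and nonconformists play a $2\times2$ game whose only equilibrium is fully mixed. Each agent acts on a large sample of past play. Suppose that conformists are a minority but outnumber nonconformists, and that the share of nonconformists is below every equilibrium frequency. Kaniovski, Kryazhimskii, and Young proved almost sure convergence when best responders are nearly the whole population and no equilibrium frequency is one half. We find the exact condition. From any initial state in which all actions can be chosen, play converges with probability one if and only if three explicit inequalities hold. Otherwise it approaches a periodic orbit with positive probability. For almost all parameters the number of possible long-run outcomes is one, two, or three, and each number occurs on an open set. When conformists are a strict majority, play converges to one of four points. *Journal of Economic Literature* Classification Numbers: C44, C73, D83.

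*Key Words:* best response dynamics; conformism; heterogeneous populations; limit cycles; stochastic approximation.

## 1. INTRODUCTION

How many imitators can a population contain and still learn a mixed equilibrium? In $2\times2$ games, perturbed fictitious play converges to a point near Nash equilibrium (Kaniovski and Young, 1995; Benaïm and Hirsch, 1999). Kaniovski, Kryazhimskii, and Young (2000), henceforth KKY, added agents who follow or oppose the majority of their own population, and found that play can cycle. Their Theorem 2 concerns games with a unique, mixed equilibrium. It settles the case in which conformists do not outnumber nonconformists. In the other case it gives almost sure convergence if the share of non-best-responders is sufficiently small and no equilibrium frequency is $1/2$. If some frequency is $1/2$, it shows that convergence fails.

Related populations have been studied recently by Aghaeeyan and Ramazi (2026), Vyas et al. (2026), and Cao et al. (2026). The last two papers find cycles in an aggregative model and in a mean-field network model, respectively. To our knowledge, the bound of KKY remains the best one known for their process.

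We replace that bound by a necessary and sufficient condition, valid for large samples, and identify the limit when convergence fails. In an example simulated by KKY, their bound guarantees convergence for a share of conformists up to about 0.1%. We show that, among shares below one half, almost sure convergence fails exactly between about 29.3% and 47.8%. Thus adding conformists can restore convergence.

Section 2 describes the process. Section 3 computes its mean paths for infinite samples, and Section 4 states the results. Section 5 reduces the existence of cycles to an eigenvalue problem and lists the steps that lead back to the stochastic process. The longer proofs are in the Appendix.

## 2. THE LEARNING MODEL

Think of taxpayers and auditors. Some taxpayers choose whether to comply by looking at past audits, while others copy their peers. The auditors are divided in the same way. No pair of pure actions is an equilibrium.

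In general, let $x$ and $y$ be the frequencies of action 1 among Row and Column players. Action 1 is Row's best reply when $y>\alpha$ and Column's best reply when $x<\beta$, where $\alpha,\beta\in(0,1)$. The equilibrium is $(\beta,\alpha)$.

In each period one agent from each population acts, independently given the past, after sampling $s$ past actions without replacement. The number $s$ is odd, and the initial history contains at least $s$ actions of each population. The three types have probabilities
$$\lambda=1-\epsilon,\qquad c=\epsilon(1-\delta),\qquad n=\epsilon\delta,$$
where $0<\epsilon<1$. With probability $\lambda$ the agent best responds to a sample from the other population, breaking ties by a fixed rule. With probability $c$ she follows, and with probability $n$ she opposes, the majority in a sample from her own population.

Let $Z^t$ be the pair of frequencies at time $t$. The initial state is *rich* if each population chooses each action with positive probability in the first period. Action counts never decrease, so the same is then true in every period.

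Let $f_\gamma(x)$ be the probability that a binomial $(s,x)$ variable exceeds $\gamma s$, or reaches it, according to the tie rule. Sampling without replacement changes this probability by $O(1/t)$. Hence
$$Z^{t+1}=Z^t+t^{-1}\big[g(Z^t)+\xi^{t+1}\big]+O(t^{-2}),\tag{1}$$
where the $\xi^t$ are bounded martingale differences and $g$ is the field of the *mean system*
$$\begin{aligned}\dot x&=\lambda f_\alpha(y)+(c-n)f_{1/2}(x)+n-x,\\ \dot y&=\lambda(1-f_\beta(x))+(c-n)f_{1/2}(y)+n-y.\end{aligned}\tag{2}$$
This field is polynomial on the unit square, which is positively invariant.

Exchanging the populations and renaming the actions of one of them gives the quarter turn $(x,y)\mapsto(y,1-x)$. It preserves the model and replaces $(\beta,\alpha)$ by $(\alpha,1-\beta)$. We may therefore arrange that
$$\alpha,\beta\le\tfrac12,\quad\text{and}\quad\alpha=\tfrac12\ \text{only if}\ \beta=\tfrac12 .$$
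Except in Theorem 3 we assume
$$n<c<\tfrac12,\qquad n<\min(\alpha,\beta).\tag{H}$$
This includes all parameters with $\delta<1/2$ in Theorem 2 of KKY, who require $\epsilon<1/2$ rather than $c<1/2$.

Put $u=(x-n)/\lambda$, $v=(y-n)/\lambda$, and
$$a=\frac{\beta-n}{\lambda},\quad b=\frac{\alpha-n}{\lambda},\quad h=\frac{1/2-n}{\lambda},\quad \kappa=\frac{c-n}{\lambda}=2h-1,\quad \rho=\frac h{1-h}.$$
Under (H) we have $0<a,b\le h$ and $1/2<h<1$. Either $a,b<h$, which is the case $\beta<1/2$, or $a=h$. System (2) becomes
$$\dot u=B_s(v)+\kappa M_s(u)-u,\qquad \dot v=1-A_s(u)+\kappa M_s(v)-v,$$
where $A_s,B_s,M_s$ are $f_\beta,f_\alpha,f_{1/2}$ in the new variable. We still call this system (2). The square $Q=[0,2h]^2$ is positively invariant and contains all its singular points and cycles.

## 3. PATHS OF THE LIMIT SYSTEM

Letting $s\to\infty$, as KKY do, gives the *limit system*
$$\dot u=1_{v>b}+\kappa1_{u>h}-u,\qquad \dot v=1_{u<a}+\kappa1_{v>h}-v.\tag{3}$$
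Since $\kappa<h<1$, every path in $Q\setminus\{(a,b)\}$ crosses the discontinuity lines without sliding and turns clockwise around $(a,b)$.

Call a time at which $u=a$ or $v=b$ a *switching time*. Start at $(a,v)$ with $v>b$, and let $\log z_1,\log z_2,\ldots$ be the lengths of the successive intervals between switching times. Intervals $k$ and $k+1$ together form *excursion* $k$. Excursions 1, 2, 3, 4 are those on which $u>a$, $v<b$, $u<a$, $v>b$, respectively.

Let $m$ be the peak of $u$ in excursion 1. Integrating (3) gives
$$z_1=\frac{1-a}{1-m},\quad z_2=\frac ma\quad(m\le h);\qquad z_1=\frac{\rho(1-a)}{2h-m},\quad z_2=\frac{\rho(m-\kappa)}a\quad(m\ge h).$$
Thus $r(1-a)/z_1+az_2/r=1$, with $r=1$ in the first case and $r=\rho$ in the second. The second case holds when $z_1\ge(1-a)/(1-h)$. This is exactly when $r=\rho$ gives at least as large a value of $z_2$ as $r=1$.

Excursion 4 is analogous, and excursions 2 and 3 stay below $h$. Set
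$$(\mu_1,\ldots,\mu_4)=(1-a,\ b,\ a,\ 1-b),\qquad \nu_k=1-\mu_k .$$
Then $z_{k+1}=T_k(z_k)$, where
$$T_k(z)=\max_{r_k}\ \frac{r_k}{\nu_k}\Big(1-\frac{r_k\mu_k}{z}\Big),\qquad r_1,r_4\in\{1,\rho\},\quad r_2=r_3=1.\tag{4}$$

The *return map* is $P=T_4\circ T_3\circ T_2\circ T_1$. It is increasing and is less than $\rho/b$. The initial height $v\in(b,2h]$ corresponds increasingly and continuously to $z_1\in(1,\rho/b]$. So cycles of (3) correspond to fixed points of $P$ in $(1,\infty)$.

A *corner* is a point $z_1>1$ for which the peak of excursion 1 or 4 equals $h$. There are at most two corners. At each, the right derivative of $P$ exceeds the left derivative. Between corners $P$ is fractional linear and strictly concave.

For $z>1$, formula (4) can be rewritten as
$$T_k(z)-1=\frac{\mu_k}{\nu_k}\,\frac{z-1}{z}\,\theta_k,\qquad \theta_k=1+(\rho^2-1)\Big(1-\frac{p_kz}{\mu_k(z-1)}\Big)_+ ,$$
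with $p_1=h-a$, $p_4=h-b$, and $\theta_2=\theta_3=1$. Since $\prod\mu_k/\nu_k=1$, we obtain
$$\frac{P(z_1)-1}{z_1-1}=\frac{\theta_1\theta_4}{z_1z_2z_3z_4},\qquad P'(z_1)=\Big(\frac{r_1r_4}{z_1z_2z_3z_4}\Big)^2,\tag{5}$$
the second formula holding away from corners.

We call the parameters *regular* if no fixed point of $P$ in $(1,\infty)$ is a corner or has $P'=1$.

## 4. THE MAIN RESULTS

Define $\Delta=\max(\Delta_1,\Delta_2,\Delta_3)$, where
$$\begin{aligned}\Delta_1&=(c-n)\,a(1-a)(1-b)-(\tfrac12-\beta),\\ \Delta_2&=(c-n)\,ab(1-b)-(\tfrac12-\alpha),\\ \Delta_3&=(1-2c)\,ab-(1-2n)(1-a)(1-b).\end{aligned}$$
Below, how large $s$ must be depends on $(\alpha,\beta,\epsilon,\delta)$ but not on the initial state.

**Theorem 1.** *Assume* (H). *For all sufficiently large odd $s$, system* (2) *has finitely many cycles and one singular point $w^s$, which tends to the equilibrium as $s\to\infty$. With probability one the limit set of $Z^t$ is either $\{w^s\}$ or one cycle. Moreover:*

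*(a) If $\Delta<0$, then $Z^t\to w^s$ with probability one from every initial state.*

*(b) If $\Delta\ge0$ and $\beta<1/2$, then from every rich initial state $Z^t\to w^s$ with positive probability, and the limit set is a cycle with positive probability.*

*(c) If $\beta=1/2$, in which case $\Delta>0$, then from every initial state the limit set is a cycle with probability one.*

*In particular, from a rich initial state the process converges almost surely if and only if $\Delta<0$.*

The three expressions correspond to cycles on which the majority action changes for Row only, for Column only, or for both. The boundary $\Delta=0$ is included in (b). There the limit system has only semistable cycles, and sampling noise produces a stable one.

**Theorem 2.** *Assume* (H), *and let $N$ be the number of cycles of* (3).

*(a) We have $N\le4$, and $N=0$ if and only if $\Delta<0$. If $\beta=1/2$, then $N=1$. The Hausdorff distance from a cycle of* (2) *to the nearest cycle of* (3) *tends to zero as $s\to\infty$, uniformly over the cycles of* (2).

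*(b) If the parameters are regular and $s$ is sufficiently large, then* (2) *has exactly $N$ cycles. They are hyperbolic and alternately stable and unstable, the outermost being stable. From a rich initial state, the limit sets having positive probability are exactly the $\lceil N/2\rceil$ stable cycles and, if $\beta<1/2$, the point $w^s$.*

*(c) Almost all parameters are regular. If $\beta=1/2$, they are regular unless $\alpha=(1-c+n)/2$. Each of the values $N=0,2,4$ is taken on a nonempty open set of regular parameters.*

The sufficient condition in Lemma 6 of KKY is at most quadratic in the distance of the equilibrium frequencies from $1/2$. Theorem 1 gives a linear one.

**Corollary.** *Assume* (H). *If*
$$\epsilon(1-2\delta)\le4\min(\tfrac12-\alpha,\tfrac12-\beta),$$
*then $Z^t\to w^s$ almost surely for all sufficiently large $s$. The constant 4 cannot be increased.*

Take $\alpha=0.41$, $\beta=0.45$, $\delta=0$, as in the simulations of KKY. Their lemma requires $\epsilon<0.001025$. For $\epsilon<1/2$ the first terms of $\Delta_1$ and $\Delta_2$ stay below $0.033$ and $0.071$, so both expressions are negative. Also, $\Delta_3\ge0$ reduces to $\epsilon^2-0.771\epsilon+0.14\le0$. Almost sure convergence therefore fails exactly when $\epsilon$ lies between the roots, approximately $0.2927$ and $0.4783$.

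This agrees with their Figs. 1 and 2. It does not agree with the value $\epsilon=0.2$ printed for their Fig. 5, at which Lemma 2 below excludes a cycle.

The restriction to a minority of conformists is essential.

**Theorem 3.** *Let $c>1/2$ and $\alpha,\beta\in(0,1)$. For every sufficiently large odd $s$ there are four points, one in each open quadrant around $(1/2,1/2)$, such that $Z^t$ converges almost surely to one of them. From a rich initial state each has positive probability.*

We do not treat the borderline $c=1/2$, which is also outside the range of KKY. Nor do we give an explicit lower bound on $s$.

## 5. MATHEMATICAL ANALYSIS AND A SPECTRAL TEST FOR CYCLES

KKY exclude cycles by estimating the integral of the divergence over the region a cycle would enclose. We use the return map instead. Fractional linear return maps for systems like (3) go back to Glass and Pasternack (1978). Farcot and Gouzé (2010) use concavity to prove uniqueness of cycles under an alignment condition, and Poignard et al. (2016) pass from piecewise linear to smooth feedback systems. Our map is not concave, because of its corners, and several stable cycles can coexist.

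By (4), however, the inequality $P(z)\ge z$ splits into three feasibility problems. These are solved by the following lemma, a periodic form of the classical link between chain sequences and Jacobi matrices (Wall, 1948).

**Lemma 1.** *Let $\mu'_k,\nu'_k>0$, with indices modulo 4. Let $K$ be the symmetric matrix with $K_{k-1,k}=K_{k,k-1}=\sqrt{\nu'_{k-1}\mu'_k}$ and all other entries zero. Let $\sigma$ be its largest eigenvalue and $e$ the positive unit eigenvector. Then for all positive $z_k$,*
$$\sum_k e_k^2\big(\mu'_k/z_k+\nu'_kz_{k+1}\big)\ge\sigma .$$
*There is a positive vector $(z_k)$, depending continuously on the data, for which all four brackets equal $\sigma$.*

*Proof.* The sum equals
$$\sum_k\big(e_k^2\mu'_k/z_k+e_{k-1}^2\nu'_{k-1}z_k\big)\ \ge\ 2\sum_kK_{k-1,k}e_{k-1}e_k=\sigma .$$
Now define $z_k$ by $\mu'_k/z_k=K_{k-1,k}e_{k-1}/e_k$. Then $\nu'_kz_{k+1}=K_{k,k+1}e_{k+1}/e_k$, so the $k$th bracket is $(Ke)_k/e_k=\sigma$. ∎

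Lemmas 2–6 assume (H). The first two concern the limit system.

**Lemma 2.** *Let $a,b<h$. If $\Delta<0$, then $P(z)<z$ for all $z>1$. If $\Delta>0$, then $P(z)>z$ for some $z>1$. If $\Delta=0$, then $P(z)\le z$ for all $z>1$, with equality at some point that is not a corner.*

**Lemma 3.** *We have $N\le4$, and $N=1$ if $a=h$. The assertions of Theorem 2(c) hold.*

To pass to finite samples we must control small cycles as well as large ones. The first sentence of the next lemma is stated by KKY for $\epsilon<1/2$, with the proof omitted. We supply a proof.

**Lemma 4.** *For large $s$, system* (2) *has a unique singular point $w^s$, which tends to $(a,b)$ and is a hyperbolic sink if $a<h$ and a hyperbolic source if $a=h$. There is a neighborhood of $(a,b)$, independent of $s$, that contains no entire cycle of* (2) *for large $s$.*

Let $R(v)$ be the height at which the path of (3) from $(a,v)$ returns to the half-line $\{a\}\times(b,2h]$. Thus $R$ is $P$ in a different coordinate. Let $R_s$ be the corresponding map for (2). Part (ii) below extends Proposition 8 of KKY.

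**Lemma 5.** *For every sufficiently small $\eta>0$ the following hold for large $s$.*

*(i) The map $R_s$ is analytic on $[b+\eta,2h]$ and converges uniformly there to $R$. Its fixed points correspond one to one to the cycles of* (2), *and are finite in number.*

*(ii) Every sequence of cycles of* (2) *with $s\to\infty$ has a subsequence converging to a cycle of* (3). *If the corresponding fixed point $z$ is not a corner, the multipliers converge to $P'(z)$.*

Uniform convergence does not decide the case $\Delta=0$. For this we compute the correction of order $s^{-1/2}$, which has the effect of lowering $\rho$.

**Lemma 6.** *If $a,b<h$ and $\Delta=0$, then for large $s$ there is $v\in[b+\eta,2h]$ with $R_s(v)>v$, where $\eta$ is as in Lemma 5.*

Finally we return to the process. A *cyclic orbit chain* is a finite, cyclically ordered list of singular points together with nonconstant orbits leading from each to the next.

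**Lemma 7.** *Fix $s$, and suppose that* (2) *has finitely many singular points.*

*(i) Almost surely the limit set of $Z^t$ is nonempty, compact, connected, and invariant. Each of its points is singular, lies on a cycle, or lies on a cyclic orbit chain contained in it.*

*(ii) From a rich initial state, each asymptotically stable singular point or cycle is the limit set with positive probability.*

*(iii) An interior singular point having an eigenvalue with positive real part is the limit set with probability zero. So is an interior cycle with multiplier greater than one.*

Part (i) is known. The limit set of a bounded recursion (1) with Lipschitz field is almost surely connected and internally chain recurrent (Benaïm, 1996; 1999, Sections 4–5). For a planar flow with isolated singular points, such a set has the stated structure (Benaïm and Hirsch, 1995a; Benaïm, 1999, Section 6). To obtain a flow on the plane, extend each $f_\gamma$ by constants.

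Parts (ii) and (iii) follow standard arguments (Pemantle, 1990; Benaïm and Hirsch, 1995b; Benaïm, 1999, Sections 7 and 9). We include them to account for the remainder in (1).

## APPENDIX

We begin with the limit system.

*Proof of Lemma 2.* For a choice $(r_1,r_4)\ne(1,1)$, consider the inequalities
$$r_k\mu_k/z_k+\nu_kz_{k+1}/r_k\le1,\qquad z_k>0,\quad k\ \text{modulo }4.\tag{A1}$$
Let $\sigma(r_1,r_4)$ be the eigenvalue in Lemma 1 for $\mu'_k=r_k\mu_k$ and $\nu'_k=\nu_k/r_k$.

Suppose $P(z_1)\ge z_1>1$, and take maximizers in (4) along the path. They are not all 1, by (5). They give a solution of (A1), with the last inequality strict if $P(z_1)>z_1$. By Lemma 1, $\sigma\le1$, and $\sigma<1$ in the strict case.

Conversely, if $\sigma\le1$, Lemma 1 gives a solution of (A1), and all inequalities are strict if $\sigma<1$. Any solution satisfies $z_{k+1}\le T_k(z_k)$, where (4) is read for all $z>0$.

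We claim that every $z_k$ exceeds 1. For $z\le1$ the only maximizer in (4) is $r_k=1$, because $a,b<h$. If one $z_k\le1$, then all are, and
$$z_{k+1}-1\le\frac{\mu_k}{\nu_k}\frac{z_k-1}{z_k}\le\frac{\mu_k}{\nu_k}(z_k-1).$$
Going once around forces every $z_k=1$. This violates (A1) for an index with $r_k=\rho$, which proves the claim. Hence $P(z_1)\ge z_1>1$, with strict inequality if $\sigma<1$.

It remains to compare $\sigma$ with 1. The matrix $K$ is bipartite, so $\sigma(r,r')$ is the larger singular value of
$$L=\begin{pmatrix}\sqrt{ab/r}&\sqrt{(1-a)b\,r/r'}\\ \sqrt{a(1-b)}&\sqrt{(1-a)(1-b)r'}\end{pmatrix}.$$
The smaller singular value is below 1 in each relevant case. If $r'=1$, the second row has norm below 1. If $r=1$, the first column has. If $r=r'$, then $L$ is singular. Therefore $1-\sigma$ has the sign of
$$\begin{aligned}d(r,r')=\det(I-LL^T)={}&1-\frac{ab}r-\frac{(1-a)br}{r'}-a(1-b)-(1-a)(1-b)r'\\&+ab(1-a)(1-b)\frac{(r-r')^2}{rr'}.\end{aligned}$$
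For $\varrho>1$ this factors as
$$\begin{aligned}d(\varrho,1)&=\tfrac{(\varrho-1)b}{\varrho}\,\big[a-\varrho(1-a)+(\varrho-1)a(1-a)(1-b)\big],\\ d(1,\varrho)&=\tfrac{(\varrho-1)(1-a)}{\varrho}\,\big[b-\varrho(1-b)+(\varrho-1)ab(1-b)\big],\\ d(\varrho,\varrho)&=\tfrac{\varrho-1}{\varrho}\,\big[ab-\varrho(1-a)(1-b)\big].\end{aligned}\tag{A2}$$
At $\varrho=\rho$ the three brackets equal $\Delta_1/(\frac12-c)$, $\Delta_2/(\frac12-c)$, and $\Delta_3/(1-2c)$.

This proves everything except the statement about corners. A local maximum of $P(z)-z$ cannot be a corner, since the derivative jumps upward there. ∎

*Proof of Lemma 3.* Let $a,b<h$. By (5), $P(z)<z$ up to and including the first corner. On each of the at most two remaining closed intervals, strict concavity allows at most two fixed points. Hence $N\le4$.

Suppose $P'=1$ at a fixed point that is not a corner. Then $P(z)\le z$ nearby. The constraints (A1) are convex in $(\log z_k)$. If $\sigma<1$ for the associated pair $(r_1,r_4)$, there would be strict solutions arbitrarily close to the fixed point, giving $P(z)>z$. So $\sigma=1$, and some $\Delta_i$ vanishes.

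Suppose next that a fixed point has peak $h$ in excursion 1. Then $(1-a)/(1-h)$ is fixed by the composition of the branches with $(r_1,r_4)=(1,\rho)$. This is a rational equation in $(a,b,h)$. It is not an identity, since it fails when $h=1/2>a$, where $\rho=1$. Excursion 4 is treated in the same way. Thus the nonregular parameters form a null set.

Now let $a=h$, so that $r_1=\rho$ and $\theta_1=\rho^2$. By (5), $P(z)>z$ near 1, so a fixed point exists. At any fixed point $\prod z_k=\rho^2\theta_4$. Away from a corner this gives $P'=(r_4/(\rho\theta_4))^2<1$. At a corner the left and right derivatives are $\rho^{-2}$ and 1, and $P$ is strictly concave to the right. So $P(z)-z$ changes from positive to negative at every fixed point, and there is only one.

If that fixed point is a corner, then $b<h$, $z_4=(1-b)/(1-h)$, and $z_1=h/b$. Formula (4) then gives $z_2=z_4$ and $z_3=z_1$. The equation $\prod z_k=\rho^2$ forces $b=1/2$, that is, $\alpha=(1-c+n)/2$.

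It remains to exhibit the open sets. The set $\Delta<0$ gives $N=0$.

If $b<1/2$ and $a$ is slightly below $h$, then $\Delta_1>0>\Delta_3$. By the proof of Lemma 2, there is no fixed point with both peaks at least $h$, and $P(z)>z$ somewhere. So there are exactly two fixed points, both in the middle interval, and the parameters are regular.

For $N=4$, take $h-a=0.105\kappa$, $h-b=0.375\kappa$, and $z=1+\kappa m$ with $m>0$ fixed. As $\kappa\to0$, (5) gives
$$\frac{P(z)-1}{z-1}=1+4\kappa\Big[\Big(1-\frac{0.21}m\Big)_++\Big(1-\frac{0.75}m\Big)_+-m\Big]+O(\kappa^2).$$
At $m=\frac14,\frac12,\frac34,1,2$ the bracket has signs $-,+,-,+,-$. So for small $\kappa$ there are four fixed points, and this persists under small changes of the parameters. Each of the two intervals contains two of them and none is shared, so the parameters are regular. ∎

We next record the properties of the response functions that we need. Each is the distribution function of an affine image of a beta variable, since $\mathbb P\{\mathrm{Bin}(s,x)\ge k\}$ is the $\mathrm{Beta}(k,s+1-k)$ distribution function. The following facts are standard consequences of the beta moments, Stirling's formula, and Hoeffding's inequality. The letter $C$ denotes positive constants independent of $s$.

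**Proposition 1.** *Let $(F_s,\gamma)$ be $(A_s,a)$, $(B_s,b)$, or $(M_s,h)$.*

*(1) The distribution $F_s$ has mean $\gamma+O(1/s)$ and variance $O(1/s)$.*

*(2) Outside any fixed neighborhood of $\gamma$, both $F_s-1_{(\gamma,\infty)}$ and $F_s'$ are exponentially small in $s$.*

*(3) $F_s(\gamma+x/\sqrt s)$ converges to a centered normal distribution function. Also $F_s'\le C\sqrt s$ everywhere. For each fixed $\ell$, $F_s'/\sqrt s$ is bounded away from zero on $|w-\gamma|\le\ell/\sqrt s$ for large $s$.*

*(4) For $w\ge0$, $M_s(h-w)=1-M_s(h+w)\le\exp(-2\lambda^2sw^2)$.*

*Proof of Lemma 4.* Let $(u,v)$ be a limit of singular points $(u^s,v^s)$ as $s\to\infty$. If $u>a$, the second equation gives $v\le\kappa<h$, and hence $v=0$. The first equation then gives $u=0$ in the same way, a contradiction. If $u<a$, then $v\ge1>b$, and hence $u\ge1$, again a contradiction. So $u=a$.

The limit points of $B_s(v^s)=u^s-\kappa M_s(u^s)$ equal $a$ if $a<h$, and lie in $[1-h,h]$ if $a=h$. They lie in $(0,1)$ in both cases, so $v^s=b+O(s^{-1/2})$. Likewise $u^s=a+O(s^{-1/2})$.

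The Jacobian is
$$\begin{pmatrix}\kappa M_s'(u^s)-1&B_s'(v^s)\\-A_s'(u^s)&\kappa M_s'(v^s)-1\end{pmatrix}.$$
Its determinant is at least $s/C-C\sqrt s$, which is positive for large $s$. The field is a continuous self-map of the square minus the identity, so the indices of its zeros sum to 1. Hence there is exactly one zero. The trace tends to $-2$ if $a<h$ and to $+\infty$ if $a=h$.

If $a<h$, the divergence is negative on a fixed neighborhood of $(a,b)$, and Bendixson's criterion excludes cycles there.

Let $a=h$. Put $U=u-u^s$, $V=v-v^s$, $\tilde A=A_s(u)-A_s(u^s)$, and $\tilde B=B_s(v)-B_s(v^s)$. Then
$$\dot U=\tilde B+\phi_1,\qquad \dot V=-\tilde A+\phi_2,$$
where $\phi_1=\kappa[M_s(u)-M_s(u^s)]-U$ and $\phi_2=\kappa[M_s(v)-M_s(v^s)]-V$.

Suppose $|U|,|V|\le\eta$ and $s\ge\eta^{-2}$, and let $q=\min(\sqrt s|U|,1)$. Then $|U|\le\eta q$. By Proposition 1(3), for small $\eta$ both $\tilde A$ and $\phi_1$ have the sign of $U$ and modulus between $q/C$ and $Cq$. Similarly $\tilde BV\ge V^2/(C\eta)$. These constants do not depend on $\eta$.

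Let $H=\int_0^U\tilde A+\int_0^V\tilde B$, the type of function used for perturbed best replies by Hofbauer and Hopkins (2005). Then $\dot H=\tilde A\phi_1+\tilde B\phi_2$.

If $b=h$, then $\phi_2$ has the sign of $V$, so $\dot H>0$ away from $w^s$. If $b<h$, then $|\phi_2|\le|V|$ for small $\eta$ and large $s$, and
$$\begin{aligned}\frac d{dt}(H+2UV)&\ge\tilde A\phi_1+\tilde BV-2|V\phi_1|-2|U\tilde A|-2|UV|\\&\ge\frac1C\Big(q^2+\frac{V^2}\eta\Big)-Cq|V|-C\eta q^2 .\end{aligned}$$
For small $\eta$ this is positive away from $w^s$. In either case no cycle lies in the neighborhood. ∎

*Proof of Lemma 5.* Consider solutions of (2) whose initial points converge in $Q\setminus\{(a,b)\}$ as $s\to\infty$. They are uniformly Lipschitz, so a subsequence converges on bounded intervals.

While the limit has $v\ne b$, Proposition 1(2) shows that its coordinate $u$ obeys the first equation of (3) off the line $u=h$. Near that line $\dot u$ has a fixed sign and is bounded away from zero. So no time is spent on the line, and $u$ is uniquely determined. The same holds for $v$ while $u\ne a$. Hence the limit is the path of Section 3, and the whole sequence converges.

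Away from $(a,b)$, the field (2) crosses the lines $u=a$ and $v=b$ with normal speed bounded away from zero, uniformly in large $s$. Thus switching times and switching points also converge. It follows that $R_s$ is defined on $[b+\eta,2h]$ and converges uniformly to $R$. It is analytic because the field is polynomial and the crossings are transversal. Since $R_s(2h)<2h$ for large $s$, it has finitely many fixed points.

Take any sequence of cycles with $s\to\infty$. By Lemma 4 we can choose on each a point outside a fixed neighborhood of $(a,b)$. Along a subsequence these points converge, and the limiting path meets $\{a\}\times(b,2h]$. Arguing by contradiction, we obtain $\eta>0$ such that every cycle meets $\{a\}\times[b+\eta,2h]$ for large $s$.

A closed orbit meets a transversal segment only once. This proves (i), and the first assertion of (ii) follows from the convergence of paths.

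The multiplier of a cycle is
$$\exp\oint\big[-2+\kappa M_s'(u)+\kappa M_s'(v)\big]\,dt .$$
The period tends to $\log\prod z_k$. If $z$ is not a corner, each coordinate of the limiting cycle either avoids $h$ or crosses it twice.

During an upward crossing by $u$, we have $\dot u=1-h+\kappa M_s(u)$, up to an error that is arbitrarily small near $u=h$ for large $s$. Substituting $m=M_s(u)$, we see that the contribution of $\kappa M_s'(u)$ tends to
$$\int_0^1\frac{\kappa\,dm}{1-h+\kappa m}=\log\rho .$$
Downward crossings and crossings by $v$ give the same value. The multiplier therefore tends to $(r_1r_4/\prod z_k)^2=P'(z)$. ∎

*Proof of Lemma 6.* Choose $(r_1,r_4)$ with $\sigma=1$, and let $(z_k^*)$ be the vector given by Lemma 1. Since $P(z)\le z$ for all $z>1$, these $r_k$ are the maximizers in (4). So the vector describes a cycle of (3), and neither of its peaks equals $h$.

Consider any paths of (2), started on $u=a$, that converge to this cycle as $s\to\infty$. Define their $z_k$ from their switching times. We first show that
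$$z_{k+1}=\frac{r_k^s}{\nu_k}\Big(1-\frac{r_k^s\mu_k}{z_k}\Big)+O(1/s),\qquad k=1,\ldots,4.\tag{A3}$$
Here $r_k^s=1$ if $r_k=1$, and $r_k^s=\rho e^{-\omega_s}$ if $r_k=\rho$, where $\sqrt s\,\omega_s$ tends to a positive limit. We treat excursion 1, with switching times $t_1<t_2<t_3$. The other excursions are handled in the same way.

*Step 1: the best reply may be replaced by a step function.* Let $\tilde u$ solve
$$\dot{\tilde u}=1_{t<t_2}+\kappa M_s(\tilde u)-\tilde u,\qquad \tilde u(t_1)=a.$$
Choose a short interval $J$ of fixed length centered at $t_2$, on which $u$ stays away from $a$ and $h$, and $v$ stays away from $h$.

On $[t_1,t_3]\setminus J$, the difference $B_s(v(t))-1_{t<t_2}$ is exponentially small. Such errors remain exponentially small under Gronwall's inequality, because the Lipschitz constants are $O(\sqrt s)$.

On $J$, up to exponentially small errors, $M_s(u)$ is constant and $v(t)=be^{t_2-t}$. By variation of constants and the substitution $w=be^{t_2-t}$, the value of $u-\tilde u$ at the end of $J$ is, up to such errors,
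$$\int\psi(w)\big[B_s(w)-1_{w>b}\big]\,dw .$$
Here $\psi$ is a fixed smooth function on a fixed neighborhood of $b$. Write $\psi(w)=\psi(b)+O(|w-b|)$. The first term contributes a multiple of $b$ minus the mean of $B_s$. The second is bounded by a multiple of the second moment of $B_s$ about $b$. Both are $O(1/s)$ by Proposition 1(1).

After $J$, the equation for $\tilde u$ is autonomous with speed bounded away from zero. So this displacement amounts to a time shift of $O(1/s)$, and $\tilde u$ returns to $a$ at time $t_3+O(1/s)$.

*Step 2: the effect of the conformists.* Let $m=\tilde u(t_2)$. The rise and fall times of $\tilde u$ are
$$\int_a^m\frac{du}{1+\kappa M_s(u)-u},\qquad \int_a^m\frac{du}{u-\kappa M_s(u)} .$$
Compare them with the same integrals for (3). If $r_1=1$, the differences are exponentially small, and (A3) follows.

If $r_1=\rho$, only a small fixed window $|u-h|<\eta_0$ matters. The reflection $u\mapsto2h-u$ interchanges the two integrands. Hence both times are shortened, up to exponentially small errors, by the same amount
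$$\omega_s=\int_0^{\eta_0}\big[\varphi(1-h+w)-\varphi\big(1-h+w+\kappa M_s(h-w)\big)\big]\,dw,\qquad \varphi(x)=\frac1x+\frac1{1-x}.$$
Substitute $w=x/\sqrt s$. Proposition 1(3)–(4) and dominated convergence give
$$\sqrt s\,\omega_s\to\int_0^\infty\big[\varphi(1-h)-\varphi\big(1-h+\kappa\Phi(-2\lambda x)\big)\big]\,dx,$$
where $\Phi$ is the standard normal distribution function. The limit is positive, because $\varphi$ decreases on $(0,1/2]$ and $1-h+\kappa/2=1/2$.

Thus $z_1e^{\omega_s}$ and $z_2e^{\omega_s}$ satisfy the relation of Section 3 with $r=\rho$, up to $O(1/s)$. This is (A3).

*Step 3: a path that moves outward.* Each bracket in (A2) is affine in $\varrho$ with negative slope, and the relevant one vanishes at $\rho$. Hence
$$1-\sigma(r_1^s,r_4^s)^2\ge d(r_1^s,r_4^s)\ge\frac1{C\sqrt s}.$$
Lemma 1 gives vectors $(z_k^s)\to(z_k^*)$ such that, with indices modulo 4,
$$\frac{r_k^s}{\nu_k}\Big(1-\frac{r_k^s\mu_k}{z_k^s}\Big)\ge z_{k+1}^s+\frac1{C\sqrt s}.\tag{A4}$$

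Let $\zeta_s(v)$ be the value of $z_1$ for the path of (2) from $(a,v)$. On $[b+\eta,2h]$ it is continuous and converges uniformly to a strictly increasing function. We may assume that the limiting cycle has height $v^*>b+\eta$.

Let $v_s$ be the least solution of $\zeta_s(v)=z_1^s$ in this interval. Then $v_s\to v^*$, and $\zeta_s<z_1^s$ on $[b+\eta,v_s)$. Apply (A3) and (A4) four times to the path from $(a,v_s)$. For large $s$ we get $z_5>z_1^s$, that is, $\zeta_s(R_s(v_s))>z_1^s$. Since $R_s(v_s)\to v^*$, this implies $R_s(v_s)>v_s$. ∎

*Proof of Lemma 7(ii).* Let $\Lambda$ be the stable set and $\mathcal N$ a compact neighborhood of it within its basin. For some $T$, the time-$T$ map sends $\mathcal N$ into its interior.

By Doob's inequality, for large $j$ the sums $\sum_{t=j}^{j'}\xi^{t+1}/t$ are uniformly small for all $j'\ge j$, with conditional probability at least $1/2$. Suppose this happens and $Z^j\in\mathcal N$. By Gronwall's inequality the process follows the flow closely over successive intervals of length $T$ in the time scale $\sum1/t$. So it returns to $\mathcal N$ infinitely often.

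Its limit set then meets the basin of $\Lambda$. A connected, internally chain recurrent set that meets the basin of an attractor lies in that attractor (Benaïm, 1999, Sections 5–6). Hence the limit set is $\Lambda$.

From a rich state every finite sequence of actions has positive probability. The states attainable at time $j$ are therefore $O(1/j)$-dense, and $\mathbb P\{Z^j\in\mathcal N\}>0$ for large $j$. ∎

*Proof of Lemma 7(iii).* Let $\Lambda$ be the unstable set. We first find a $C^2$ map $\chi$ into $\mathbb R$ or $\mathbb R^2$, defined near $\Lambda$, such that $\chi=0$ and $D\chi\ne0$ on $\Lambda$, and $\langle\chi,D\chi\,g\rangle\ge0$ near $\Lambda$.

At a source, use linear coordinates in which the Jacobian has positive definite symmetric part.

If the eigenvalues are $\ell_1>0\ge\ell_2$, let $\chi$ be a defining function of a $C^3$ local stable or center curve. Then $\dot\chi=(\ell_1+o(1))\chi$.

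Near a cycle, take a phase $\vartheta$ and a normal coordinate $w$ with $\dot\vartheta=1+O(w)$ and $\dot w=\ell(\vartheta)w+O(w^2)$. The mean $\bar\ell$ of $\ell$ is positive. The function $\chi=w\exp[-\int_0^\vartheta(\ell-\bar\ell)]$ satisfies $\dot\chi=\bar\ell\chi+O(\chi^2)$.

Put $S_t=\chi(Z^t)$. On compact subsets of the open square, the conditional covariance of $\xi^{t+1}$ is uniformly positive definite for large $t$. Taylor's formula therefore gives a small compact neighborhood $\mathcal N$ of $\Lambda$ and $c_0>0$ such that, for large $t$ and $Z^t\in\mathcal N$,
$$\mathbb E_t|S_{t+1}|^2\ge|S_t|^2+c_0t^{-2},\qquad |S_{t+1}|\ge|S_t|+t^{-1}\xi_*^{t+1}-Ct^{-2}.\tag{A5}$$
Here $\xi_*^{t+1}=\langle S_t/|S_t|,D\chi(Z^t)\xi^{t+1}\rangle$, taken as zero if $S_t=0$, is a bounded martingale difference.

Let $\mathcal E_j$ be the event that $Z^t\in\mathcal N$ for all $t\ge j$ and $S_t\to0$. Condition on the history at a large time $j$, and put $x_j=\sqrt{c_0/(8j)}$. Let $\tau$ be the first $t\ge j$ at which $Z^t\notin\mathcal N$ or $|S_t|\ge x_j$. If $\tau>j$, then $|S_{t\wedge\tau}|\le2x_j$. Summing the first inequality in (A5) gives $\mathbb P_j\{\tau=\infty\}\le1/2$.

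Suppose $\tau<\infty$ and $Z^\tau\in\mathcal N$. The martingale $\sum_{t\ge\tau}\xi_*^{t+1}/t$, stopped on leaving $\mathcal N$, has variance at most $C/j$. By the one-sided Kolmogorov inequality, it stays above $-x_j/2$ with probability at least
$$\frac{x_j^2}{x_j^2+4C/j},$$
a positive constant. On that event the second inequality in (A5) keeps $|S_t|\ge x_j/4$ as long as the process remains in $\mathcal N$. So $\mathcal E_j$ fails.

Consequently $\mathbb P_j(\mathcal E_j)\le1-c_1$ for some $c_1>0$ and all large $j$. The events $\mathcal E_j$ increase with $j$, so Lévy's zero–one law shows that each has probability zero. ∎

*Proof of Theorem 1.* Lemmas 4 and 5 give one singular point and finitely many cycles. A sink or source lies on no cyclic orbit chain. By Lemma 7(i), the limit set is a connected invariant subset of a finite disjoint union of closed orbits and a point. So it is one of them.

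If $\Delta<0$, then $\beta<1/2$. Lemmas 2 and 5 exclude cycles for large $s$, which proves (a).

If $\Delta\ge0$ and $\beta<1/2$, then $R_s(v)>v$ for some $v$. This follows from Lemmas 2 and 5 when $\Delta>0$, and from Lemma 6 when $\Delta=0$. Since $R_s(2h)<2h$ and the fixed points are finite in number, $R_s(v)-v$ changes from positive to negative at one of them. The corresponding cycle is asymptotically stable, as is $w^s$. Lemma 7(ii) gives (b).

If $\beta=1/2$, then $w^s$ is a source, and Lemma 7(iii) gives (c). ∎

*Proof of Theorem 2.* Parts (a) and (c) follow from Lemmas 2, 3, and 5.

For regular parameters, $R(v)-v$ changes sign at each fixed point, so $R_s$ has a fixed point near each of them. By Lemma 5(ii), all fixed points of $R_s$ near a given one have multipliers strictly on the same side of 1. Two consecutive zeros of $R_s(v)-v$ cannot have slopes of the same strict sign. So there is exactly one near each fixed point of $R$, and there are no others.

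The stability types alternate, and the outermost cycle is stable because $R_s(2h)<2h$. The cycles are interior, being close to those of (3). Theorem 1 and Lemma 7(ii)–(iii) complete (b). ∎

*Proof of the Corollary.* The hypothesis implies $a,b<h$. Since $a(1-a)(1-b)$ and $ab(1-b)$ are below $1/4$, it gives $\Delta_1,\Delta_2<0$.

It also gives $(h-a)+(h-b)\ge\kappa/2$, that is, $a+b\le h+1/2$. Using $ab>h(a+b-h)$, we obtain
$$\frac{\Delta_3}{2\lambda}=h(a+b-1)-\kappa ab<h\big[(1-\kappa)(a+b)-1+\kappa h\big]\le0 .$$
So Theorem 1(a) applies.

For sharpness, take $\delta=0$, $\alpha=\beta=1/2-p$, and $\epsilon=\ell p$ with $\ell>4$. Then $\Delta_3=(\ell/2-2)p+O(p^2)$, which is positive for small $p$. ∎

*Proof of Theorem 3.* We first show that there are finitely many singular points. None lies on the boundary of the unit square. Indeed, at a singular point $x=0$ forces $y=0$, which forces $x=1$, which forces $y=1$, which forces $x=0$.

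The curve $\dot x=0$ in the open square consists of finitely many analytic graphs over intervals of $x$, with ends on the boundary. Along each graph $\dot y$ is analytic and has nonzero limits at the ends. So it has finitely many zeros.

Now work in the coordinates $(u,v)$, where $\kappa>h>1$, and put $\eta=(h-1)/3$. By Proposition 1(4), there is $\ell$ with $\kappa M_s(h-\ell/\sqrt s)\le\eta$ for all $s$. Then, whatever the value of $v$,
$$\dot u\ge\eta\ \text{ if }\ \ell/\sqrt s\le u-h\le\eta,\qquad \dot u\le-\eta\ \text{ if }\ \ell/\sqrt s\le h-u\le\eta .$$
The same holds with $u$ and $v$ interchanged. So the four rectangles on which $|u-h|\ge\eta$ and $|v-h|\ge\eta$ are positively invariant. Every path starting outside the cross
$$\mathcal C=\{\min(|u-h|,|v-h|)<\ell/\sqrt s\}$$
enters one of them.

Each rectangle contains a singular point, by Brouwer's theorem. For large $s$ we have $\kappa M_s'<1$ on the rectangles. There the first equilibrium equation makes $u$ increase with $v$, and the second makes $v$ decrease with $u$. So the singular point is unique in its rectangle. It is a sink, since the trace is negative and the determinant positive. By Bendixson's criterion and the Poincaré–Bendixson theorem it attracts the whole rectangle.

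All other singular points, cycles, and cyclic orbit chains thus lie in $\mathcal C$. By Proposition 1(3), the divergence is positive on $\mathcal C$ for large $s$. The cross is star-shaped. A cycle or chain would therefore bound an invariant region inside it whose area strictly increases, which is impossible.

By Lemma 7(i) the process converges almost surely to a singular point. Those in $\mathcal C$ have positive trace and are excluded by Lemma 7(iii). Each of the four sinks has positive probability from a rich state, by Lemma 7(ii). ∎
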